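# Avoiding $m$ Forbidden States Takes $m^4$ Forward-Backward Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward-backward (FB) agent is told to reach a goal $g$ and avoid a set $X$ through the vector $z=B(g)-\lambda\sum_{x\in X}B(x)$. We determine the dimension needed for this to work. In an empty square room with $N$ cells, at most $m$ forbidden cells, and horizon $H=1/(1-\gamma)$, it is $\min\{N,\,m^2\min(m,H)^2\}$ up to a logarithmic factor. The lower bound holds for every $B$ and every $\lambda>0$, with a perfectly trained forward map, and does not require shortest paths. For long horizons, $N^{1/4}$ forbidden cells therefore rule out compression by more than a constant factor.

We also find the exponent for other ways of specifying the task. Separate embeddings for goals and obstacles still need $m^4$ features. State-action features, or a penalty tuned to each task, bring this down to $m^3$ and no further. Unrestricted task encodings need $\Theta(m)$ features when $\gamma$ is close to $1$.

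## 1 Introduction

We study a quantitative question about zero-shot reinforcement learning: how many features does an agent need in order to respect obstacles that are announced only after training?

Touati and Ollivier [TO21] give two reference points for the dimension $d$ of an FB representation. One feature per state-action is enough to optimize every reward (their Proposition 6). At the other end, $d=2n$ is enough to reach every goal on an $n$-dimensional toric grid of any size (their Appendix B.2).

Between these lies a task they use to distinguish FB from goal-oriented methods: reaching $g$ while avoiding a set $X$. Their equation (7) handles it with the prompt

$$z=B(g)-\lambda\sum_{x\in X}B(x),\tag{1}$$

where $\lambda$ is a constant. In their experiments $B$ depends on the state only. A task with $m$ forbidden states is described by $m+1$ cells, so one might hope that about $m$ features suffice. Results on linear readout of sparse vectors [GKP26] suggest $m^2$. The true cost is higher. Our results are the following.

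- In an empty room with horizon at least $m$, the prompt (1) needs $\min(N,m^4)$ features, up to a logarithm (Theorem 3). Random Fourier features attain this. The lower bound covers every linear way of encoding the task.
- With state-action features, or with $\lambda$ chosen for each task, the optimal exponent is $3$ (Theorem 4).
- With arbitrary task encodings the exponent is $1$. On the cycle of length $k$, however, where [TO21] navigate with $d=2$, a single forbidden state forces $\Omega(k)$ state features under every encoding (Theorem 5).

The table gives the orders of magnitude for large rooms and long horizons, up to a factor $\log N$.

| Features | Prompt | Necessary and sufficient dimension |
|---|---|---|
| $B(s)$ | (1), or any additive prompt | $m^4$ |
| $B(s,a)$ | additive | $m^3$ |
| $B(s)$ | additive, with $\lambda$ tuned per task | $m^3$ |
| $B(s)$ | arbitrary | $m$ |

## 2 Problem and Notation

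The *room* is $S=\{1,\dots,k\}^2$, with $N=k^2$ cells. At each step the agent either stays or moves to one of the at most four adjacent cells, deterministically. We identify an action with the cell it leads to. Set

$$H=\frac1{1-\gamma},\qquad L=\min(m,\lfloor H\rfloor).$$

Unless stated otherwise, $k$, $m$ and $H$ exceed a sufficiently large absolute constant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

A *task* is a pair $(g,X)$ with $X\subset S$, $|X|\le m$ and $g\in S\setminus X$. A path is *safe* if it avoids $X$. A cell is *in range* if a safe path of at most $H$ steps joins it to $g$. Policies are deterministic and stationary.

**Definition 1 (Solving a task).** A reward $r$ *solves* $(g,X)$ if every optimal policy for $r$, from every cell in range, reaches $g$ without entering $X$ and then stays at $g$.

This asks for less than near-optimality. For the true reward $\mathbb 1_g-H\mathbb 1_X$, any policy that earns more than $2/3$ of the optimal return from every cell in range behaves in this way.

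**Trained representations.** Let $B$ have $d$ linearly independent components. Let $\operatorname{Cov}B=\mathbb E_\rho[BB^\top]$ for a positive data distribution $\rho$, and let $\pi_z(s)=\arg\max_aF(s,a,z)^\top z$. We call $F$ *trained* if, on every transition $(s,a,s')$,

$$F(s,a,z)=(\operatorname{Cov}B)^{-1}B(s,a)+\gamma F(s',\pi_z(s'),z).$$

This is the optimum of the FB loss in $F$ for a given $B$ [TO21, Theorems 13–14]. Taking the inner product with $z$ shows that $F^\top z$ is the optimal $Q$-function of the reward

$$r_z=B^\top(\operatorname{Cov}B)^{-1}z.$$

So the greedy policies at $z$ are exactly the optimal policies of $r_z$. Conversely, every $d$-dimensional space of rewards arises this way: take a basis for $B$, and solve for $F$ with $\pi_z$ optimal for $r_z$. It therefore suffices to study spaces of rewards.

For a family $(v_x)$ we write $v_X=\sum_{x\in X}v_x$. For a matrix $K$ we write $K_x=K(\cdot,x)$ and $K(P,X)=\sum_{s\in P,\,x\in X}K(s,x)$.

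**Definition 2 (Prompts).** A *prompt of dimension $d$* assigns to each task a reward $r$ in a fixed $d$-dimensional space. It is *valid* if each task is solved by its reward. It is

- *linear* if $r=K_g-\lambda K_X$, for an $N\times N$ matrix $K$ and a constant $\lambda>0$;
- *additive* if $r=u_g-v_X$;
- *tuned* if $r=\mu(g,X)\,u_g-v_X$, for an arbitrary real function $\mu$.

The functions $K_x$, $u_g$, $v_x$ lie in the fixed space. Rewards depend on the state only, unless we say otherwise.

The FB prompt (1) is linear, with $K(s,x)=B(s)^\top(\operatorname{Cov}B)^{-1}B(x)$.

## 3 Encoding Forbidden States via Linear Prompts

**Core idea.** With $m$ forbidden cells one can build a corridor of length about $L$, and place one more forbidden cell on a shortcut around it. To keep the agent off the shortcut, that cell must cost about $L$ times as much as an ordinary step. Meanwhile, the side effects of $m$ such penalties elsewhere must not make a neighbor of the goal look better than the goal. So each penalty may leak only a fraction $1/(mL)$ of its size. A matrix this close to the identity has rank about $(mL)^2$ or more, unless it has nearly full rank.

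The difficulty is that a valid prompt need not resemble the true reward. Step costs may vary widely, and the goal embedding could do some of the steering. We show that this freedom does not help. Averaging the Bellman inequalities over the symmetries of a corridor forces a large $\lambda$, whatever $K$ is.

**General statement.** Let $p=\lceil\log N/\log m\rceil$.

**Theorem 3 (Linear prompts).**

1. *Every valid linear prompt has dimension $d\gtrsim\min\{N,\;p\,m^2L^2\}$.*
2. *For uniform $\rho$ and $\lambda=10L$, there are features $B(s)$ of dimension $d\lesssim\min\{N,\;m^2L^2\log N\}$ for which the FB prompt (1) is valid.*
3. *There is a valid linear prompt of dimension $d\lesssim p^2m^2L^2$.*

The first two bounds differ by a factor $O(\log m)$. If $k$ is at most polynomial in $m$ and $H\ge m$, the optimal dimension of a linear prompt is $\Theta(\min(N,m^4))$, with no logarithmic gap. In particular, $\sqrt k$ forbidden cells in a $k\times k$ room already require $\Omega(k^2)$ features, the same order as a tabular representation.

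## 4 Reducing the Dimension by Changing the Prompt

There are three simple ways to relax (1): embed goals and obstacles separately, let the features see actions, or adjust $\lambda$ to the task.

**Theorem 4 (Additive and tuned prompts).** *Let $k\ge m^3$.*

1. *Every valid additive prompt has $d\gtrsim p\,m^2L^2$.*
2. *The least dimension of a valid additive prompt with state-action rewards satisfies $m^2L\lesssim d\lesssim m^2L\log N$.*
3. *The least dimension of a valid tuned prompt satisfies $m^2L\lesssim d\lesssim m^2L\log N$.*

Both improvements come from protecting the goal against leakage. State-action features can reward staying separately from moving. A tuned prompt can add the leakage back, by taking $\mu$ to be an affine function of $K(g,X)$. Leakage then only needs to be small on average along paths, which sparse nonnegative features achieve.

**Arbitrary prompts.** Most of the remaining cost is due to additivity.

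**Theorem 5 (Arbitrary prompts).**

1. *In the room, every valid prompt has $d\gtrsim\min(L,k)$. For $\gamma$ close enough to $1$, depending on $k$ and $m$, there is a valid prompt with $d\le16m+3$.*
2. *On the cycle of length $k$, with $m=1$ and $H\ge2k$, every valid prompt has $d\ge\lfloor k/2\rfloor/7-1$.*

The prompt in part 1 involves no planning. It multiplies one factor for each cell next to an obstacle.

**Limitations.** All bounds concern the worst task, and typical tasks may be much cheaper. The constants are not optimized, so the theorems make no prediction at a particular size such as $d=100$. Some hypothesis on $F$ is necessary: an untrained $F$ could read the whole task from the digits of one real number. The upper bounds show that good features exist, not that FB training finds them. Those in Theorems 3 and 4 give at least half the optimal return from every cell in range, while the paths in Theorem 5 may be long.

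## 5 Related Work

[ZJE26] prove that an exact FB factorization needs $d\ge|S\times A|$, and that below this dimension some reward has arbitrarily large $Q$-value error. [AHN+26] relate the factorization error to the singular values of the successor matrix. These results concern prediction, and leave open whether a given family of tasks can be solved in low dimension. The navigation example of [TO21] shows that it sometimes can. Our lower bounds concern behavior.

[Oll25] identifies the best successor features [BBQ+19] on average over random rewards, including scattered sparse ones, under strong regularization toward a reference policy. We consider greedy policies and the worst task. [CTO24] identify linear task encoding as a limitation of FB and propose features that depend on $z$. [TCC+26] optimize the task vector at test time. Theorems 3 and 5 measure how much nonlinear encoding can save with fixed features.

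The closest mathematical result is [GKP26]: linearly encoding and reading out $m$-sparse vectors takes $m^2$ dimensions, up to logarithms. Their proof uses Alon's rank bound for perturbed identity matrices [Alo03]. Lemma 7 below is a version of that bound, with Alon's proof. If one required accurate recovery of a reward with penalty $\lambda\asymp L$, these tools would already point to $(mL)^2$. What we add is that correct behavior alone forces this precision, and that a different exponent holds once actions or tuning are allowed.

We borrow several other tools: Littlewood's random-sign argument [Lit30], invariance under reward shaping [NHR99], Timár's parity argument for boundaries [Tim13], and DeVore's polynomial matrices [DeV07]. The hashed features resemble the count-min sketch [CM05]. The product in Theorem 5 is the classical proof that cyclic polytopes are neighborly [Gal63]; see [LLS+26] for similar nonlinear codes with threshold readouts.

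## 6 Conclusion

Adding up obstacle embeddings costs a number of features quartic in the number of obstacles, even in an empty room and with perfect training. No choice of state features avoids this. Changing how the task is encoded lowers the exponent to three, or to one if additivity is dropped.

## Appendix A: Proofs

Section A.1 sets up the common tools. Sections A.2 and A.3 prove the lower bounds, and Section A.4 gives the constructions.

### A.1 Detours, Patches, and Rank

For a state reward $r$ and a goal $g$, define the *cost* $c(s)=r(g)-r(s)$. Let $J$ be the optimal discounted cost. It satisfies $J(s)=c(s)+\gamma\min_{s'}J(s')$, where $s'$ ranges over $s$ and its neighbors.

**Lemma 6 (Detours).** *Suppose the state reward $r$ solves $(g,X)$. Then $J(g)=0$, $c\ge0$ on cells in range, and $c>0$ on all neighbors of $g$, forbidden or not.*

*Moreover, let $s_0,s_1,\dots$ be an optimal trajectory from a cell in range, let $x\in X$ be adjacent to $s_0$, and let $1\le\tau\le H/2$. Then*

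$$\sum_{t=1}^{\tau-1}\Big(c(s_t)-\frac{J(s_\tau)}H\Big)<2\big(J(x)-J(s_\tau)\big),\tag{2}$$

*and every term of the sum is nonnegative.*

*Proof.* Staying is always allowed. Hence $J\le Hc$ everywhere, and $J$ is nonincreasing along optimal trajectories. Staying is the only optimal action at $g$, so $J(g)=0$ and $J>0$ at the neighbors of $g$. These facts give all the sign claims.

Moving from $s_0$ to $x$ is not optimal, so $J(x)>J(s_1)$. Finally,

$$J(s_1)-J(s_\tau)=\sum_{t=1}^{\tau-1}\gamma^{t-1}\Big(c(s_t)-\frac{J(s_\tau)}H\Big),$$

and $\gamma^{t-1}\ge1/2$ in this sum. ∎

**Patches.** Let $\nu$ be the largest integer with $6(2\nu+3)\le L/2$ and $2\nu+3\le k$. A *patch* is a translate of $\{0,\dots,2\nu+2\}\times\{0,\dots,5\}$ inside the room. In these coordinates:

- its *ring* is the border of the rectangle $\{1,\dots,2\nu+1\}\times\{1,2,3\}$;
- its *wall* $W$ consists of all other cells in rows $0$ to $4$;
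- an *outside set* is a set $Y$ of at most $m/2$ cells not in the patch.

The ring is an induced cycle of length $\ell=4\nu+4\asymp\min(L,k)$, which we identify with $\mathbb Z_\ell$. We write $|s-s'|$ for distance along it. The room contains $\gtrsim N/\ell$ disjoint patches.

A patch has at most $\min(m,H)/2$ cells. So any subset of it can be forbidden together with an outside set, and any cell safely joined to the goal within the patch is in range.

Let $g\ne x$ lie on the ring, and suppose the task $(g,W\cup\{x\}\cup Y)$ is solved. The ring minus $x$ is a path, and a stationary policy that reaches $g$ repeats no cell before doing so. Hence every optimal policy moves along this path toward $g$.

**Rank.** We use the inequality $\operatorname{rank}M\ge(\operatorname{tr}M)^2/\|M\|_F^2$, which holds for every nonzero real square matrix.

**Lemma 7 (after [Alo03]).** *Let $M$ be an $n\times n$ matrix with unit diagonal. Suppose that in each row, the absolute values of any $q$ or fewer off-diagonal entries sum to at most $\delta\le1$. Assume $Q:=(q/\delta)^2\ge20$. Then $\operatorname{rank}M\ge n/3$ if $n\le Q$, and $\operatorname{rank}M\gtrsim Q\log n/\log Q$ otherwise.*

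*Proof.* In each row, all off-diagonal entries except the $q$ largest are at most $\delta/q$ in absolute value. So each row of the entrywise $j$-th power of $M$ has squared norm at most $2+nQ^{-j}$. This power therefore has rank at least $\min(n,Q^j)/3$. Taking $j=1$ settles the case $n\le Q$.

Otherwise take $j=\lfloor\log n/\log Q\rfloor$. If $M$ has rank $d$, the power has rank at most $\binom{d+j-1}{j}\le(e(d+j)/j)^j$. Hence $d\ge j(Q/(3e)-1)\ge jQ/20$. ∎

### A.2 The Quartic Lower Bounds

**Lemma 8 (The penalty must be large).** *Every valid linear prompt, of any rank, has $\lambda\ge\ell/60-8$.*

*Proof.* Fix a patch. Let $\sigma$ range over the $2\ell$ symmetries $s\mapsto i\pm s$ of its ring, and set

$$a_s=\operatorname{avg}_\sigma\big[K(\sigma0,\sigma0)-K(\sigma s,\sigma0)\big].$$

Then $a_0=0$ and $a_{-s}=a_s$. Lemma 6 with $X=\emptyset$ gives $a_s\ge0$ and $a_1>0$.

For $x\in\{1,2\}$, let $\bar c_x(s)$ be the cost of $\sigma s$ in the task $(\sigma0,W\cup\{\sigma x\})$, averaged over $\sigma$. The contribution of $W$ averages to zero, so

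$$\bar c_x(s)=a_s+\lambda(a_x-a_{s-x}).$$

In particular,

$$\bar c_1(1)=(1+\lambda)a_1,\qquad \bar c_1(2)=a_2,\qquad \bar c_1(-1)=(1+\lambda)a_1-\lambda a_2.$$

The inequalities that we draw from Lemma 6 below are linear in the cost and hold for each $\sigma$. They therefore hold for these averages.

*Step 1: $\lambda\ge1/20$.* Suppose not, and let $a^*=\max_sa_s>0$. Apply (2) with $x=1$, $s_0=2$ and $s_\tau=-1$. Here $J(1)\le c(1)$ and $J(-1)=c(-1)$. Keeping a single term of the sum gives, for $3\le s\le\ell-2$,

$$a_s-\lambda a^*\le\bar c_1(s)\le\frac{\bar c_1(-1)}H+2\lambda a_2\le\Big(\frac{1+\lambda}H+2\lambda\Big)a^*.$$

Since $H$ is large and $a_2=a_{\ell-2}$, we get $a_s<a^*/4$ for all $s\ne\pm1$. Thus $a_1=a^*$.

Now apply (2) with $x=2$, $s_0=3$ and $s_\tau=-2$. It gives

$$c(2)+\gamma c(1)\ge J(2)>J(-2)=c(-2)+\gamma c(-1).$$

After averaging, this reads $\lambda\big(a_4+\gamma(a_3-a_1)\big)>0$. So $a_1<a_3+2a_4<a^*$, a contradiction.

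*Step 2: the total cost of the ring is large.* Let $A=\sum_sa_s$ and

$$\Sigma=\sum_s\bar c_1(s)=A+\lambda(\ell a_1-A).$$

Consider the tasks $(\sigma0,\{\sigma1,\sigma(-1)\})$, which have no wall. Each ring cell has four disjoint straight paths to the border of the patch, and at most two are blocked. So every ring cell is either in range or adjacent to the goal, and has nonnegative cost.

The averaged cost of $s$ in these tasks is $a_s+\lambda(2a_1-a_{s-1}-a_{s+1})$. Summing over $s$ gives $A+2\lambda(\ell a_1-A)\ge0$, that is, $\Sigma\ge A/2$.

If $A\ge\ell a_1$, this yields $\Sigma\ge\ell a_1/2$. Otherwise Step 1 yields $\Sigma\ge A+(\ell a_1-A)/20$. In both cases $\Sigma\ge\ell a_1/20$.

*Step 3: one penalty must outweigh it.* Apply (2) with $x=1$, $s_0=2$ and $s_\tau=0$. It gives $\sum_{s=3}^{\ell-1}\bar c_1(s)<2\bar c_1(1)$, hence $\Sigma\le3(1+\lambda)a_1+a_2$. Also $\bar c_1(-1)\ge0$ and Step 1 give $a_2\le21a_1$. Therefore $\ell/20\le3\lambda+24$. ∎

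**Proof of Theorem 3, part 1.** Choose $n=\lfloor N/2\rfloor$ disjoint pairs $(g_i,g_i')$ of adjacent cells. Set $\psi_i(y)=K(g_i,y)-K(g_i',y)$.

Let $Y$ be a set of at most $m$ cells that avoids the $i$-th pair. Apply Lemma 6 to the tasks $(g_i,Y)$ and $(g_i',Y)$. In each, the goal has a strictly higher reward than its neighbor, so

$$\psi_i(g_i')<\lambda\sum_{y\in Y}\psi_i(y)<\psi_i(g_i).$$

Splitting $Y$ according to the sign of $\psi_i$ gives

$$\lambda\sum_{y\in Y}|\psi_i(y)|<E_i:=\psi_i(g_i)-\psi_i(g_i').$$

The matrix $M_{ij}=(\psi_i(g_j)-\psi_i(g_j'))/E_i$ has unit diagonal and rank at most $d$. By Lemma 8, it satisfies the hypothesis of Lemma 7 with $q=\lfloor m/2\rfloor$ and $\delta=100/\ell$. Thus $Q\asymp m^2\ell^2$ and $\log Q\asymp\log m$.

If $n\le Q$, we obtain $d\gtrsim N$. Otherwise $k\ge m$, so $\ell\asymp L$ and $d\gtrsim p\,m^2L^2$. ∎

**Proof of Theorem 4, part 1.** Fix a patch. For ring cells $s,s'$, let

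$$\Delta(s,s')=\max_Y\big(v_Y(s)-v_Y(s')\big)\ge0,$$

the maximum being over outside sets. Let $\bar\Delta$ be its average over all ordered pairs. Since $\Delta$ satisfies the triangle inequality, passing through a uniformly random ring cell gives

$$\operatorname{avg}_g\Delta(g,g+j)\le2\bar\Delta\quad\text{for every }j.\tag{3}$$

For $g$ on the ring, let $c^\pm$ be the cost for the task $(g,W\cup\{g\pm1\})$. Forbidding $Y$ as well adds $v_Y-v_Y(g)$ to the cost. Consider (2) with $x=g+1$, $s_0=g+2$ and $s_\tau=g-1$. Its terms are nonnegative for every $Y$. Hence, for $|s-g|\ge3$,

$$c^+(s)-\frac{c^+(g-1)}H\ge\Delta(g,s)-\frac{\Delta(g,g-1)}H.$$

Put $w_g=v_{g+1}-v_{g-1}$ and

$$E_g=w_g(g+1)-w_g(g-1)=\big[c^+(g+1)-c^+(g-1)\big]+\big[c^-(g-1)-c^-(g+1)\big].$$

Both brackets are positive, by (2) and its mirror image. Using (2) with $Y=\emptyset$ for the first bracket,

$$2E_g\ge\sum_{|s-g|\ge3}\Big(\Delta(g,s)-\frac{\Delta(g,g-1)}H\Big).$$

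Average over $g$. By (3) and $\ell\le H/2$, we get $2\operatorname{avg}_gE_g\ge(\ell-11)\bar\Delta$. By (3) again, some $g$ satisfies

$$\Delta(g+1,g-1)+\Delta(g-1,g+1)\le\frac{8E_g}{\ell-11}.$$

The left side bounds $\sum_{y\in Y}|v_y(g+1)-v_y(g-1)|$ for every outside set $Y$.

Choose such a cell $g_i$ in each of $n\gtrsim N/L$ disjoint patches, and set

$$M_{ij}=\frac{w_{g_j}(g_i+1)-w_{g_j}(g_i-1)}{E_{g_i}}.$$

This matrix has rank at most $d$, and Lemma 7 applies with $q=\lfloor m/4\rfloor$ and $\delta=8/(\ell-11)$. Since $k\ge m^3$, we have $\ell\asymp L$, $n>Q$ and $\log n\asymp\log N$. So $d\gtrsim p\,m^2L^2$. ∎

### A.3 The Cubic and Linear Lower Bounds

Both cubic bounds follow from one criterion.

**Lemma 9.** *Let $k\ge m^3$, and let $(v_x)_{x\in S}$ lie in a space of dimension $d$. Suppose that for each patch there are an index set $I$ with $|I|\gtrsim L$, linear functionals $(\phi_j)_{j\in I}$, and vectors $(w_j)_{j\in I}$ such that:*

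- *each $w_j$ has the form $\alpha(v_x-v_{x'})$, with $|\alpha|\le1$ and $x\ne x'$ in the patch;*
- *$\sum_j\phi_j(w_j)\ge|I|$;*
- *$\mathbb E_\xi\max_Y\big|\sum_j\xi_j\phi_j(v_Y)\big|\lesssim1$, where the $\xi_j$ are independent uniform signs and $Y$ ranges over outside sets.*

*Then $d\gtrsim m^2L$.*

*Proof.* Fix a patch and write $\phi=(\phi_j)_{j\in I}$. For an outside set $Y$, splitting by signs gives

$$\sum_{y\in Y}|\xi\cdot\phi(v_y)|\le2\max_{Y'}|\xi\cdot\phi(v_{Y'})|.$$

Take expectations and use Khintchine's inequality $\mathbb E|\xi\cdot a|\ge\|a\|_2/\sqrt3$. This gives $\sum_{y\in Y}\|\phi(v_y)\|_2\lesssim1$.

Take $n\gtrsim N/L$ disjoint patches. Among any $2n$ cells outside a given patch, the $\lfloor m/2\rfloor$ largest norms $\|\phi(v_y)\|_2$ sum to $O(1)$, so the others are $O(1/m)$. The squared norms thus sum to $O(1+n/m^2)$.

Independently in each patch $i$, choose an index $j$ with probability proportional to $\phi_j(w_j)^2$. Call the chosen pair $(\phi^i,w^i)$, and let $M_{ii'}=\phi^i(w^{i'})/\phi^i(w^i)$. This matrix has unit diagonal and rank at most $d$.

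By Cauchy–Schwarz, $\sum_j\phi_j(w_j)^2\ge|I|$. Conditionally on the choices in the other patches, and with $\phi$ the map of patch $i$,

$$\mathbb E\sum_{i'\ne i}M_{ii'}^2\le\frac1{|I|}\sum_{i'\ne i}\|\phi(w^{i'})\|_2^2\lesssim\frac{1+n/m^2}L.$$

So some choice has $\|M\|_F^2\lesssim n+n^2/(m^2L)$. Hence $d\gtrsim\min(n,m^2L)\gtrsim m^2L$. ∎

**Proof of the lower bound in Theorem 4, part 2.** A state-action reward can push the agent around a ring without penalizing any particular cell. We show that this circulation cancels when summed over goals.

For a function $h$ on the moves of the ring, write $f_i=h(i,i+1)$ and $b_i=h(i+1,i)$. Define the linear functionals

$$D_ih=f_i+\gamma b_i-b_{i-1}-\gamma f_{i-1},\qquad\omega h=\sum_i(f_i-b_i),$$

$$\Lambda_g=D_{g-1}+(1+\gamma)D_g+D_{g+1}.$$

All of them vanish on shaping terms $h(s,s')=V(s)-\gamma V(s')$. Expanding the definitions gives

$$(\Lambda_0-\omega)h=(1+\gamma)(b_1-f_{-2})+\gamma(1+\gamma)(b_0-f_{-1})+\sum_{i=2}^{\ell-3}(b_i-f_i).\tag{4}$$

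Let $w_g=v_{g+1}-v_{g-1}$ and $\Gamma_g=(\Lambda_g-\omega)w_g$. Take $g=0$ and fix an outside set $Y$. Let $r^\pm$ be the reward for $(0,W\cup\{\pm1\}\cup Y)$, let $V^\pm$ be its optimal value function, and let

$$G^\pm(s,s')=V^\pm(s)-\gamma V^\pm(s')-r^\pm(s,s')\ge0.$$

This gap vanishes exactly on optimal actions. The forced policies give

$$G^+(i,i+1)=0\ \ (2\le i\le\ell-1),\qquad G^-(i+1,i)=0\ \ (0\le i\le\ell-3).$$

The function $h=G^+-G^-$ differs from $w_0$ by a shaping term. For this $h$, every $b_i$ and every $-f_i$ appearing in (4) is nonnegative. Therefore

$$\Gamma_0\ge\sum_{i=2}^{\ell-3}G^+(i+1,i)>0.$$

For $3\le i\le\ell-3$ we have $-D_ir^+=D_iG^+=\gamma G^+(i+1,i)-G^+(i,i-1)$. So $\sum_{|i|\ge3}|D_ir^+|\le2\Gamma_0$.

The number $\Gamma_0$ does not depend on $Y$. Comparing with $Y=\emptyset$, and repeating the argument at every $g$, we obtain

$$\sum_{|i-g|\ge3}|D_iv_Y|\le4\Gamma_g.\tag{5}$$

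Since $\sum_gw_g=0$, the circulation cancels:

$$E:=\operatorname{avg}_g\Lambda_gw_g=\operatorname{avg}_g\Gamma_g>0.$$

Summing (5) over $g$ gives $(\ell-5)\sum_i|D_iv_Y|\le4\ell E$, and hence $\sum_g|\Lambda_gv_Y|\le32E$. Lemma 9 applies with $I=\mathbb Z_\ell$ and $\phi_g=\Lambda_g/E$. ∎

For the remaining lower bounds, call a vector $f\in\mathbb R^T$ *peaked at* $x\in T$ if $\|f\|_1<3f(x)$.

**Lemma 10.** *Let $U\subset\mathbb R^T$ be a subspace and $I\subset T$. Suppose that for each $x\in I$, some $f_x$ peaked at $x$ lies within $\ell^1$-distance $f_x(x)/2$ of $U$. Then $|I|\le7\dim U$.*

*Proof.* Normalize $f_x(x)=1$. Take the approximants in $U$, restricted to $I$, as the columns of a square matrix. Its diagonal entries are at least $1/2$. Its columns have $\ell^1$ norm at most $7/2$, so its eigenvalues have modulus at most $7/2$. At most $\dim U$ eigenvalues are nonzero. Comparing with the trace gives the claim. ∎

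**Tasks that produce peaks.** In a patch, fix the goal $g=(0,5)$ and let $T=\{(2,3),(4,3),\dots,(2\nu,3)\}$. For $x=(i,3)\in T$, let $x^*=(i+1,4)$. For an outside set $Y$, forbid

$$X=(W\setminus\{x^*\})\cup\{x\}\cup Y.$$

Start from $s_0=(i-1,3)$. The only exit from the ring is $x^*$. So the agent goes around the ring, through all of $T\setminus\{x\}$, to $s_\tau=(i+1,3)$.

Put $\kappa=J(s_\tau)/H$. Since $J(x)\le c(x)+\gamma J(s_\tau)$, the right side of (2) is at most $2(c(x)-\kappa)$. Hence, for any valid prompt, the vector $f_x^Y=(c-\kappa)|_T$ is peaked at $x$.

**Proof of the lower bounds in Theorem 5.** The vectors $f_x^\emptyset$ lie in a space of dimension at most $d+1$. Lemma 10 gives $\nu\le7(d+1)$, and $\nu\asymp\min(L,k)$.

On the cycle, let $T$ consist of $\lfloor k/2\rfloor$ pairwise nonadjacent cells. Lemma 6 holds on any graph. Apply it to the task $(x+1,\{x\})$, with $s_0=x-1$ and $s_\tau=x+1$. It shows that $c|_T$ is peaked at $x$. So $|T|\le7(d+1)$. ∎

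**Proof of the lower bound in Theorem 4, part 3.** Fix a patch, and restrict all functions to $T$. Let $U$ be the span of $1$, $u_g$ and $v_W$. Whatever the value of $\mu$,

$$f_x^Y\equiv v_x-v_{x^*}+v_Y\pmod U.$$

Write $f_x=f_x^\emptyset$ and $E_x=f_x(x)>0$. Let $E$ be the 29th smallest of the numbers $E_x$.

We claim that $\operatorname{dist}_{\ell^1}(v_Y,U)\le21E$ for every outside set $Y$. Suppose not, and take any $x$ with $E_x\le E$. Then $\|f_x\|_1<3E$, so $\|f_x^Y\|_1>18E$ and $f_x^Y(x)>6E$. Also $f_x^Y$ lies within distance $3E$ of $U+\mathbb Rv_Y$, a space of dimension at most $4$. Lemma 10 allows at most $28$ such $x$, a contradiction.

Let $P$ be the orthogonal projection onto $U$, and let $\Pi=\mathrm{Id}-P$. Set

$$I=\{x:E_x\ge E\},\qquad w_x=\frac E{E_x}(v_x-v_{x^*}),\qquad\phi_x(h)=\frac2E(\Pi h)(x).$$

Then $|I|\ge\nu-28\gtrsim L$. Since $\|f_x\|_2\le3E_x$,

$$\phi_x(w_x)=\frac{2(\Pi f_x)(x)}{E_x}\ge2-6\|P\mathbb 1_x\|_2.$$

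Moreover $\sum_x\|P\mathbb 1_x\|_2^2\le3$. So $\sum_{x\in I}\phi_x(w_x)\ge2|I|-6\sqrt{3|I|}\ge|I|$.

Finally, extend the signs $\xi$ by zero outside $I$. Since $\Pi\xi$ is orthogonal to $U$, the claim gives

$$\Big|\sum_x\xi_x\phi_x(v_Y)\Big|=\frac2E|\langle\Pi\xi,v_Y\rangle|\le42\|\Pi\xi\|_\infty\le42(1+\|P\xi\|_2).$$

The right side does not depend on $Y$, and its expectation is at most $42(1+\sqrt3)$. Lemma 9 applies. ∎

### A.4 The Constructions

Fix a task. Let $\Omega$ be the connected component of $g$ in $S\setminus X$. Let $Z$ be the set of non-forbidden cells that share a side or a corner with a cell of $X$, so that $|Z|\le8m$.

**Lemma 11 (Going around obstacles, after [Tim13]).** *If a walk leaves $\Omega$ from $a$ and next returns to $\Omega$ at $b$, then $a$ and $b$ are joined by a path in $Z$.*

*Proof.* The cell after $a$ is forbidden, so $a\in Z$. Let $Z_a\subset\Omega$ be the component of $a$ in $Z$. Mark the edges between $Z_a$ and $X$.

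Consider a unit square of the grid with a forbidden corner. Each maximal arc of non-forbidden corners has two edges to $X$ along the square, and lies either inside $Z_a$ or outside it. So every unit square has an even number of marked edges. Unit squares generate the cycle space modulo $2$, so every closed walk uses marked edges an even number of times.

Close the excursion from $a$ to $b$ by a path in $\Omega$. Its first edge is marked. The only other edge that can be marked is the one returning to $b$. Thus $b\in Z_a$. ∎

**Lemma 12 (A sufficient condition).** *Let $c(s,s')\ge0$ be a cost on state-actions with $c(g,g)=0$. Suppose that $c(s,s')=1+e(s,s')$ with $e\ge0$ whenever $s\ne g$, and that:*

1. *$e(x,s')\ge10L$ whenever $x\in X$ and $s'\ne x$;*
2. *$e$ sums to at most $L/16$ along every safe self-avoiding path of at most $L$ steps, none of which starts from $g$.*

*Then the reward $-c$ solves $(g,X)$.*

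*Proof.* Let $J$ be the optimal cost and $\Psi=H-J$. We have $J(g)=0$ and $J\ge1$ elsewhere, so staying is the only optimal action at $g$. For $s\ne g$,

$$\Psi(s)\ge\gamma\Psi(s')-e(s,s'),$$

with equality for optimal actions.

Let $s_0$ have safe distance $t\le H$ to $g$. Along a shortest safe path, $e$ sums to at most $\lceil H/L\rceil L/16\le H/8$. Since $\gamma^t\ge1/4$,

$$\Psi(s_0)\ge\gamma^tH-H/8\ge\gamma^tH/2>0.\tag{6}$$

Until an optimal trajectory reaches $g$, it satisfies $\Psi(s')=(\Psi(s)+e(s,s'))/\gamma$. So $\Psi$ grows at least geometrically. As $\Psi\le H$, the trajectory reaches $g$.

Suppose it enters $X$, and take $a,b$ as in Lemma 11. Condition 1 gives $\Psi(b)-\Psi(a)\ge10L$. On the other hand, $\Psi(b)-\Psi(a)<H$. Following the path of Lemma 11, and stopping if it meets $g$, also gives

$$\Psi(b)-\Psi(a)=J(a)-J(b)\le8m+\lceil8m/L\rceil L/16\le9m.$$

Since $\min(H,9m)\le9L$, this is a contradiction. ∎

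If the trajectory arrives at time $t'$, then $\gamma^{t'}H\ge\Psi(s_0)$. By (6), it earns at least half the optimal return for $\mathbb 1_g-H\mathbb 1_X$.

**Proof of Theorem 3, parts 2 and 3.** Let $\lambda=10L$ and $\varepsilon=1/(66(1+\lambda m))$. Suppose $K$ has unit diagonal and off-diagonal entries at most $\varepsilon$ in absolute value. Then $K_g-\lambda K_X$ is uniformly within $1/66$ of $\mathbb 1_g-\lambda\mathbb 1_X$.

Multiply its cost by $66/64$. The result is at least $1+\lambda$ on $X$, and lies in $[1,1+1/16]$ on the other cells different from $g$. By Lemma 12, the prompt is valid. It remains to construct such a matrix $K$, up to a positive factor.

For part 2, let $d_0=C\varepsilon^{-2}\log N$ with $C$ a large constant. If $d_0\ge N$, use one-hot features. Otherwise, build $\Xi\subset\mathbb Z_k^2$ by including each set $\{\xi,-\xi\}$ independently with probability $d_0/N$. Let $B$ be a real $L^2(\rho)$-orthonormal basis of the Fourier modes in $\Xi$. Then $d=|\Xi|$, and the FB prompt has

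$$K(s,x)=\sum_{\xi\in\Xi}\cos\big(2\pi\,\xi\cdot(s-x)/k\big).$$

This is a sum of independent terms bounded by $2$, with mean $d_0\mathbb 1_{s=x}$ and variance at most $2d_0$. By Bernstein's inequality and a union bound, with positive probability all entries are within $\varepsilon d_0/2$ of their means. Then $d_0/2\le d\le2d_0$, and $K/d$ has the required form.

For part 3 we use the matrices of [DeV07]. Choose a prime $q\in[p/\varepsilon,2p/\varepsilon]$. Since $q^p\ge m^p\ge N$, the cells can be assigned distinct polynomials of degree less than $p$ over $\mathbb F_q$. Let $K(s,x)$ be the fraction of points at which the two polynomials agree. The off-diagonal entries are at most $p/q\le\varepsilon$. Up to scaling, $K$ is the Gram matrix of the indicators of their graphs in $\mathbb F_q^2$, so its rank is at most $q^2$. ∎

**Lemma 13 (Hashed features).** *Let $\varepsilon=1/700$. Cut the room into $L\times L$ blocks, truncated at the border. There is a nonnegative matrix $K$ with unit diagonal and rank $\lesssim m^2L\log N$ such that:*

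1. *$K(s,x)\le\varepsilon/L$ for $s\ne x$;*
2. *$K(P,X)\le\varepsilon$ whenever $P$ lies in one block, $|P|\le L$, $|X|\le m$ and $P\cap X=\emptyset$.*

*Proof.* Let $R=4mL/\varepsilon\ge L^2$. Draw $h\colon S\to\{1,\dots,R\}$ by choosing an independent uniform injection on each block. Take $q$ independent copies of $h$, and let $K(s,x)$ be the fraction of copies with $h(s)=h(x)$. The rank of $K$ is at most $qR$.

Fix $P$ and $X$ as in condition 2. For one copy, the number $n_h$ of colliding pairs equals the number of $x\in X$ outside the block of $P$ with $h(x)\in h(P)$. Any $j$ given cells outside this block all map into $h(P)$ with probability at most $(|P|/R)^j$. Expanding the product over $x$ gives

$$\mathbb E\exp(n_h)\le\big(1+2|P|/R\big)^{|X|}.$$

By Markov's inequality,

$$\Pr\big(K(P,X)\ge t\big)\le\exp\big(q\,(2|P||X|/R-t)\big).$$

So each instance of condition 1 fails with probability at most $\exp(-q\varepsilon/(2L))$, and each instance of condition 2 with probability at most $\exp(-q\varepsilon/2)$. There are at most $N^2$ and $(N+1)^{2m}$ instances respectively. Some $q\asymp m\log N$ therefore suffices. ∎

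**Proof of the upper bounds in Theorem 4.** Take $K$ from Lemma 13. A safe path $P$ with at most $L$ cells meets at most four blocks, so $K(P,X)\le4\varepsilon$. Also $K(x,X)\ge1$ for $x\in X$.

*State-action rewards.* Use the reward $-c$, where

$$c(s,s)=\|s-g\|_2^2,\qquad c(s,s')=1+10L\,K(s,X)\quad(s'\ne s).$$

This prompt is additive, and has dimension at most $\operatorname{rank}K+5$. Lemma 12 applies because $40\varepsilon\le1/16$.

*Tuned prompts.* Use

$$r=\mu K_g-10L\,K_X,\qquad\mu=1+3\varepsilon+10L\,K(g,X)\le3L.$$

For $s\ne g$, the cost is

$$c(s)=1+\big[3\varepsilon-\mu K(s,g)\big]+10L\,K(s,X).$$

The bracket lies in $[0,3\varepsilon]$. Lemma 12 applies because $43\varepsilon\le1/16$. ∎

**Proof of the upper bound in Theorem 5.** Give the cells distinct real labels $\theta_s$. Use the reward $-c$, where

$$c(s)=\prod_{y\in Z\cup\{g\}}(\theta_s-\theta_y)^2+\eta\,(\theta_s-\theta_g)^2.$$

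This is a polynomial of degree at most $16m+2$ in $\theta_s$, so $d\le16m+3$. The cost is nonnegative and vanishes only at $g$. Choose $\eta>0$ so small that $\sum_{s\in Z}c(s)<c(x)$ for every $x\in X$.

By Lemma 11, any excursion outside $\Omega$ can be replaced by a path in $Z$ of strictly smaller undiscounted cost. So every policy that minimizes the undiscounted cost from a cell of $\Omega$ reaches $g$ safely and stays there.

As $\gamma\to1$, the discounted cost of each policy tends to its undiscounted cost, which may be infinite. There are finitely many policies, starting cells and tasks. Hence, for $\gamma$ close enough to $1$, every optimal policy minimizes the undiscounted cost. ∎
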